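\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newcommand{\pit}{\widetilde{\pi}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\dv}{\operatorname{div}}

\title{Counting Canonical States Of Probabilistic Automata \\ \& A Crystallographic Restriction On Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An observer who knows a probabilistic finite state automaton, but not its initial state, tracks a posterior distribution over the states. These posteriors form the canonical representation behind the entropy rate estimator of Chattopadhyay and Lipson. We determine how large this representation is. With $k$ states and $m$ letters, the number of posteriors reached by strings of length at most $n$ is eventually a quasi-polynomial in $n$, and the largest possible degree is exactly $(m-1)(k-1)^2$. The posterior after $n$ symbols, viewed as a random variable, has entropy $\frac d2\ln n+O(1)$. Here $d$ is the dimension of a periodic graph, or crystal, which the observer enters in finite expected time. Both laws extend to predictive distributions and, if the states have distinct symbol probabilities, to next-symbol forecasts. We give a formula for $d$ at generic probabilities and a polynomial-time algorithm at rational ones, whereas computing the growth degree is PSPACE-hard. Finally, the crystal limits how far an automaton can be from synchronizable. Some string narrows the state down to at most $J(d)$ candidates, where $J(d)$ is the largest order of a finite subgroup of $GL_d(\Z)$. This bound is attained for every $d$.
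\end{abstract}

\section{Motivation, Background \& Contribution}

Chattopadhyay and Lipson~\cite{CL} estimate the entropy rate of a probabilistic finite state automaton (PFSA) by first finding a string that nearly reveals the hidden state. They attach to each string $x$ the posterior $\wp_x$ of the current state, and call the automaton formed by these posteriors the \emph{canonical representation}. Their search runs over the corresponding next-symbol distributions, which they call the \emph{derivative heap}. They do not ask how large either object is.

The question concerns the memory needed for prediction. The number of distinct predictions after at most $n$ symbols is the number of memory states that an exact predictor must have. The entropy of the prediction, as a random variable, is the memory that it needs on average. Both can be unbounded for a source with two states.

Canonical states are the mixed states of Blackwell~\cite{Bl}. For general hidden Markov processes their limiting law is often fractal, and Jurgens and Crutchfield~\cite{JC} measure memory by its dimension. For a PFSA that dimension is zero. Indeed, Travers and Crutchfield~\cite{TC1,TC2} showed that the posterior approaches a point mass exponentially fast, and Berlinkov~\cite{Be} showed how to compute the rates. These results say how close the posterior is to a point mass, but not how many values it takes. In the theory of weighted automata the same construction is called determinization, and the twins property is the classical test for its termination~\cite{Mo}. That some polynomial bounds the count is elementary, and is an instance of polynomial growth in matrix semigroups~\cite{Ok}. We know of no earlier work that determines the order of growth or the entropy.

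We prove the following for a PFSA with $k$ states and $m$ letters.
\begin{enumerate}
\item The numbers of canonical states, of predictive laws and of points in the heap are eventually quasi-polynomials in the string length (Theorem~\ref{thm:growth}). The largest possible degree is $(m-1)(k-1)^2$ (Theorem~\ref{thm:main}).
\item The observer eventually moves on a $\Z^d$-periodic graph (Theorem~\ref{thm:crystal}), and the canonical state has entropy $\frac d2\ln n+O(1)$ (Theorem~\ref{thm:main}). Theorem~\ref{thm:dim} gives the generic value of $d$.
\item Let $r$ be the least number of states that a string can leave possible. Then $r\le J(d)$ whatever the probabilities are, and this is sharp for every $d$ (Theorem~\ref{thm:restriction}).
\item The dimension $d$ is computable in polynomial time, while computing the growth degree is PSPACE-hard (Theorem~\ref{thm:complexity}).
\end{enumerate}
We take our definitions from~\cite{CL}, but use none of its theorems.

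\subsection{Key Insight}
Run the automaton from every state at once. The posterior depends only on where the runs end and on how their edge counts differ. After a while no more runs can merge or die. From then on the log-likelihood ratios of the surviving runs move in finitely many cosets of a free abelian group. The rank of this group can far exceed the number of ratios, because one real number can record many integer counts. The symmetries that permute the runs act on the group by integer matrices, and this limits how many runs there can be.

Several ingredients come from elsewhere. The graph of surviving runs is the fibre product used in symbolic dynamics~\cite{LM}. We use the word crystal for a free abelian cover of a finite graph, following Sunada~\cite{Su}. Quasi-polynomial growth is known for virtually abelian groups~\cite{Ben} and for periodic graphs~\cite{NSMN}. Those theorems do not cover merging runs, whose likelihoods add. We handle such sums with unit equations, which Bell and Smertnig~\cite{BS} applied to weighted automata for a different purpose. When the letters are permutations, our computation of $d$ is a form of Gasch\"utz's description of the cycle space of a Cayley graph~\cite{Ga}.

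\subsection{Unit Equations \& Presburger Sets}
We use three published tools.

\begin{fact}[Unit Equations~\cite{ESS}]\label{fact:unit}
Let $\Gamma$ be a subgroup of $(\mathbb{C}^\times)^t$ of finite rank $\rho$, and let $\alpha_1,\dots,\alpha_t\in\mathbb{C}^\times$. At most $\exp((6t)^{3t}(\rho+1))$ points $y\in\Gamma$ satisfy $\sum_i\alpha_iy_i=1$ with no nonempty subsum of the left side equal to zero.
\end{fact}

A subset of $\N^t$ is \emph{Presburger} if it is first-order definable from $+$ and $\le$. A function of $n$ is \emph{eventually quasi-polynomial} if, for large $n$, it is a polynomial on each residue class modulo some fixed integer.

\begin{fact}[Presburger Counting~\cite{Pa,Wo}]\label{fact:pres}
The letter-count vectors of the words in a regular language form a Presburger set. If $F\subseteq\N^t\times\N$ is Presburger and every set $\{a:(a,n)\in F\}$ is finite, then the size of this set is eventually quasi-polynomial in $n$.
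\end{fact}

\begin{fact}[Linear Forms In Logarithms~\cite{Ba}]\label{fact:baker}
For fixed positive algebraic numbers $\alpha_1,\dots,\alpha_t$ there is $\kappa_0$ with the following property. If $B\ge2$ and the integers $b_i$ satisfy $|b_i|\le B$, then $\sum_ib_i\ln\alpha_i$ is either zero or at least $B^{-\kappa_0}$ in absolute value.
\end{fact}

The next lemma is a special case of a theorem of Laurent~\cite{La}.

\begin{lem}[Zero Sets]\label{lem:zero}
Let $\chi_1,\dots,\chi_t:\Z^N\to\R_{>0}$ be homomorphisms and let $c_i\in\R$. Then $\{a:\sum_ic_i\chi_i(a)=0\}$ is a finite union of cosets of subgroups of $\Z^N$. In particular, its intersection with $\N^N$ is Presburger.
\end{lem}
\begin{proof}
Discard the terms with $c_i=0$. Given a solution $a$, partition the terms into minimal vanishing subsums. Divide each subsum by one of its terms. By Fact~\ref{fact:unit}, the ratios $\chi_i(a)/\chi_j(a)$ within it lie in a finite set that does not depend on $a$. Fixing the partition and these ratios defines a coset, all of whose points are solutions.
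\end{proof}

\section{Probabilistic Automata \& Their Canonical States}

\begin{notn}
The alphabet $\Sigma$ has $m$ letters, and $\lambda$ is the empty string. We write $\Ent[Y]$ for the Shannon entropy, in nats, of a discrete random variable $Y$. This applies also when the values of $Y$ are themselves distributions. Implied constants depend only on the automaton.

A \emph{circulation} on a directed multigraph is a function on the edges, of either sign, with inflow equal to outflow at every vertex. By Euler's theorem, a strictly positive integer circulation on a strongly connected graph is the edge count of a closed walk, which may start at any vertex.
\end{notn}

\begin{defn}[PFSA]
A PFSA $G=(Q,\Sigma,\delta,\pit)$ has $k=|Q|$ states and a distribution $\pit(q,\cdot)$ on $\Sigma$ for each state $q$. A letter $\sigma$ is \emph{allowed} at $q$ if $\pit(q,\sigma)>0$. In that case $(q,\sigma)$ is an edge, and leads to the state $\delta(q,\sigma)$. We extend $\delta$ and $\pit$ to strings as usual, and write $\mu_q$ for the law on $\Sigma^\omega$ generated from $q$. We require the graph to be strongly connected and the laws $\mu_q$ to be distinct.

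We call $G$ \emph{positive} if every letter is allowed at every state. It is a \emph{permutation machine} if, in addition, every letter permutes $Q$. It has \emph{distinct rows} if the distributions $\pit(q,\cdot)$ are distinct.
\end{defn}

\begin{defn}[Canonical States, Predictive Laws \& Derivatives]
Let $\wp_\lambda$ be the stationary distribution on $Q$. A string $x$ is \emph{admissible} if $Pr(x)=\sum_q\wp_\lambda(q)\pit(q,x)$ is positive. Its canonical state, predictive law and symbolic derivative are then
\begin{equation}\label{eq:canon}
\wp_x(p)=\frac1{Pr(x)}\sum_{q:\,\delta(q,x)=p}\wp_\lambda(q)\pit(q,x),\qquad
\mu_x=\sum_p\wp_x(p)\mu_p,\qquad
\phi(x)=\sum_p\wp_x(p)\pit(p,\cdot).
\end{equation}
Let $N_C(n)$, $N_P(n)$ and $N_D(n)$ count the distinct values of $\wp_x$, $\mu_x$ and $\phi(x)$ over admissible strings with $|x|\le n$.
\end{defn}

In the terms of~\cite{CL}, $N_C$ counts states of the canonical representation, and $N_P$ counts probabilistic Nerode classes of the stationary process. The number $N_D$ is the size of the derivative heap in the limit of infinite data. Clearly $N_D\le N_P\le N_C$.

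\subsection{Growth Of Canonical Representations}

\begin{thm}[Quasi-polynomial Growth]\label{thm:growth}
For every PFSA, each of $N_C,N_P,N_D$ is eventually quasi-polynomial. Each has the form $cn^\gamma+O(n^{\gamma-1})$, with $c>0$ rational and $\gamma\ge0$ an integer. The three degrees satisfy
\[
\gamma_D\le\gamma_P\le\gamma_C\le(m-1)(k-1)^2 .
\]
\end{thm}
\begin{proof}
Let $M(x)$ be the partial map $\delta(\cdot,x)$, and let $\mathcal M$ be the finite set of these maps for admissible $x$. A string traces a walk on $\mathcal M$ that starts at the identity. Let $a(x)\in\N^{\mathcal M\times\Sigma}$ count the edges of this walk, so that its entries sum to $|x|$. The walks ending at a given map form a regular language over $\mathcal M\times\Sigma$. Number the elements of $\mathcal M$. By Fact~\ref{fact:pres}, the set $A$ of pairs $(M(x),a(x))$ is Presburger.

For $q\in Q$, define the homomorphism
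\[
\chi_q(a)=\prod_{(M,\sigma)}\pit(M(q),\sigma)^{a(M,\sigma)},
\]
where a base that is undefined or zero is replaced by $1$. If $q$ is in the domain of $M(x)$, then $\pit(q,x)=\chi_q(a(x))$. Otherwise $\pit(q,x)=0$.

Each of the three equalities $\wp_x=\wp_{x'}$, $\mu_x=\mu_{x'}$ and $\phi(x)=\phi(x')$ says that $\wp_x-\wp_{x'}$ lies in a fixed subspace of $\R^Q$. Fix $M(x)$ and $M(x')$, and clear the denominators in \eqref{eq:canon}. The equality becomes a finite system of linear equations in the products $\chi_q(a(x))\chi_{q'}(a(x'))$. By Lemma~\ref{lem:zero}, it defines a Presburger equivalence relation on $A$.

Order $A$ by length, and break ties lexicographically. The pairs that come first in their equivalence classes form a Presburger set. The required count is the number of such pairs of length at most $n$, so it is eventually quasi-polynomial by Fact~\ref{fact:pres}. Since the count is integer-valued and nondecreasing, its constituent polynomials have rational coefficients and a common leading term.

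For the bound on the degree, extend $\delta$ arbitrarily to all of $Q\times\Sigma$. The circulations on the extended graph form a space of dimension $mk-k+1$. Each letter now labels all the edges of some cycle, so the $m$ letter totals are independent linear forms on this space. The subspace $U$ on which they vanish has dimension $(m-1)(k-1)$.

Let $w_q(x)$ count the edges of the extended run from $q$, and fix a state $q_0$. The vector $w_q(x)-w_{q_0}(x)$ has zero letter totals and bounded imbalance at every vertex. It therefore lies within bounded distance of $U$, and takes $O(n^{(m-1)(k-1)})$ values for $|x|\le n$. The $k-1$ differences, together with $M(x)$, determine the likelihood ratios of all surviving runs. Hence they determine $\wp_x$, which gives the bound.
\end{proof}

\subsection{Terminal Tuples}

\begin{defn}[Rank \& Terminal Tuples]
The \emph{rank} of an admissible string $x$ is the size of $\delta(Q,x)$, which is the support of $\wp_x$. The rank $r$ of $G$ is the least rank of an admissible string. We call $G$ \emph{synchronizable} if $r=1$. A \emph{terminal tuple} $\bq=(q_1,\dots,q_r)$ is an ordering of $\delta(Q,x)$ for some $x$ of rank $r$.
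\end{defn}

\begin{lem}[Properties Of Terminal Tuples]\label{lem:tuples}
\leavevmode
\begin{enumerate}
\item A letter is allowed at all entries of a terminal tuple or at none. If allowed, it leads entrywise to a terminal tuple.
\item The resulting graph of terminal tuples is a disjoint union of strongly connected graphs. Any two of them differ by a permutation of the coordinates. The coordinate permutations that preserve a given one form a transitive group.
\item For every terminal tuple, the laws $\mu_{q_1},\dots,\mu_{q_r}$ are mutually singular.
\end{enumerate}
\end{lem}
\begin{proof}
(1) If $x$ has rank $r$ and $x\sigma$ is admissible, then $x\sigma$ has rank at least $r$. So no entry dies and no two entries merge.

(2) Take terminal tuples $\bq,\bq'$ and indices $i,j$. Let $\bq'$ be an ordering of $\delta(Q,x')$. Choose $p$ with $\delta(p,x')=q'_j$, and choose $y$ with $\delta(q_i,y)=p$. By (1), the string $yx'$ leads from $\bq$ to a rearrangement of $\bq'$ that has $q'_j$ in position $i$.

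In particular, every walk from $\bq$ extends to a walk that permutes the entries of $\bq$. A power of the extended walk returns to $\bq$. So every edge lies on a closed walk, which proves the first claim. Coordinate permutations are graph automorphisms, so the previous paragraph gives the second claim. The case $\bq'=\bq$ gives the third.

(3) Choose $\ell$ so that distinct states give distinct laws on $\Sigma^\ell$. Then there is $\theta<1$ with $\sum_{|y|=\ell}\sqrt{\pit(p,y)\pit(p',y)}\le\theta$ for all $p\ne p'$. The runs from $q_i$ and $q_j$ never meet. For these two states, the corresponding sum over $|y|=t\ell$ is therefore at most $\theta^t$. It tends to zero, so the laws are singular.
\end{proof}

\begin{notn}
We fix one component $\T$ of the graph of terminal tuples. The group of coordinate permutations that preserve $\T$ is denoted by $\Gr$.
\end{notn}

\subsection{The Crystal \& Its Symmetries}

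\begin{defn}[Periods \& Crystal Dimension]
Let $V=\R^r/\R(1,\dots,1)$. The \emph{value} of an edge $(\bq,\sigma)$ of $\T$ is
\[
z(\bq,\sigma)=\big(\ln\pit(q_1,\sigma),\dots,\ln\pit(q_r,\sigma)\big)\in V .
\]
Extend $z$ linearly to functions on the edges, and hence to walks. The \emph{period group} $\Lambda\subset V$ consists of the values of integer circulations. It is finitely generated and torsion-free, so $\Lambda\cong\Z^d$. We call $d$ the \emph{crystal dimension} of $G$.
\end{defn}

The group $\Lambda$ need not be discrete in $V$. We measure its elements by their coordinates in a fixed basis.

A \emph{marked state} $(\bq,c)\in\T\times V$ represents the distribution that gives $q_i$ mass proportional to $e^{c_i}$. If $x$ has rank $r$, then $\wp_x$ has at least one and at most $r!$ such representatives. By Bayes' rule, an allowed letter acts as
\begin{equation}\label{eq:bayes}
(\bq,c)\ \longmapsto\ \big(\delta(\bq,\sigma),\,c+z(\bq,\sigma)\big).
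\end{equation}

\begin{lem}[A Neutral Circulation \& A Separating Period]\label{lem:periods}
There is a strictly positive integer circulation $f^\ast$ on $\T$ with $z(f^\ast)=0$. There is a period $\xi\in\Lambda$ with pairwise distinct coordinates.
\end{lem}
\begin{proof}
Consider the walk on $\T$ that chooses uniformly among the allowed letters. Its stationary edge frequencies form a strictly positive rational circulation. By Lemma~\ref{lem:tuples}(1), each coordinate performs the corresponding uniform walk on $Q$. That walk is irreducible, so all coordinates have the same edge frequencies in $G$. The value of the circulation is therefore a constant vector, which is zero in $V$. Clearing denominators gives $f^\ast$.

Suppose that $i\ne j$ and that $u_i=u_j$ for all $u\in\Lambda$. Every walk decomposes into closed walks and one simple path. So $\pit(q_i,y)/\pit(q_j,y)$ is bounded over all allowed $y$, which contradicts Lemma~\ref{lem:tuples}(3). Each equation $u_i=u_j$ thus defines a subgroup of smaller rank. Finitely many such subgroups cannot cover $\Lambda$.
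\end{proof}

\begin{thm}[Crystal Structure]\label{thm:crystal}
The marked states reachable from any $(\bq,c)$ form a strongly connected graph, on which $\Lambda$ acts freely by translation with quotient $\T$. If $x$ has rank $r$, then $\wp_{xy}$ takes $\Theta(n^d)$ values over the admissible extensions with $|y|\le n$.
\end{thm}
\begin{proof}
Each $u\in\Lambda$ is the value of an integer circulation with entries $O(\|u\|)$. Adding $O(1+\|u\|)$ copies of $f^\ast$ makes this circulation strictly positive without changing its value. Hence $u$ is the value of a closed walk of length $O(1+\|u\|)$, starting at any vertex we choose.

Conversely, two walks with the same endpoints differ by an integer circulation. If their lengths are at most $n$, their values differ by a period of norm $O(n)$.

By \eqref{eq:bayes}, the reachable marked states above each vertex of $\T$ therefore form exactly one coset of $\Lambda$. Its points are reachable from each other, and $\Theta(n^d)$ of them are reachable within $n$ steps. Forgetting the marking identifies at most $r!$ states.
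\end{proof}

Let $J(d)$ be the largest order of a finite subgroup of $GL_d(\Z)$. Its values for $d=0,1,2,3,4$ are $1,2,12,48,1152$, and $J(d)=2^dd!$ for large $d$~\cite{Fr}.

\begin{thm}[Crystallographic Restriction]\label{thm:restriction}
For every PFSA, the group $\Gr$ embeds in $GL_d(\Z)$. Consequently $r\le J(d)$, and every prime factor of $r$ is at most $d+1$. In particular, $d=0$ if and only if $G$ is synchronizable. For every $d\ge1$, some permutation machine has crystal dimension $d$ and rank $J(d)$.
\end{thm}
\begin{proof}
The group $\Gr$ permutes the circulations on $\T$, so its action on $V$ preserves $\Lambda$. Represent $\xi$ by a vector with coordinate sum zero. The coordinates are distinct, so only the identity fixes $\xi$. Thus the action on $\Lambda\cong\Z^d$ is faithful.

Since $\Gr$ is transitive, $r$ divides $|\Gr|$. If a prime $p$ divides $r$, then $GL_d(\Z)$ has an element of order $p$. Its minimal polynomial is divisible by the $p$-th cyclotomic polynomial, so $p-1\le d$. Also $r=1$ gives $V=0$, and hence $d=0$.

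For sharpness, take $Q$ to be a subgroup of $GL_d(\Z)$ of order $J(d)$. Let $W\subset\Z^d$ be the union of the orbits of the standard basis vectors. Let $\omega\in\R^d$ have rationally independent coordinates. Put $\Sigma=Q\sqcup W$ and $C=|Q|+\sum_{v\in W}e^{\langle\omega,v\rangle}$. For $g,h\in Q$ and $v\in W$, define
\[
\delta(g,h)=gh,\quad \pit(g,h)=1/C,\qquad\qquad \delta(g,v)=g,\quad \pit(g,v)=e^{\langle\omega,gv\rangle}/C .
\]
The rows sum to one because $gW=W$, and they are distinct by the choice of $\omega$. So this is a permutation machine of rank $J(d)$.

For each string $x$ there is $t(x)\in\Z^d$ with $\ln\pit(g,x)=\langle\omega,g\,t(x)\rangle-|x|\ln C$ for all $g$. Every period is the value of a closed walk at one fixed tuple, so $\Lambda$ lies in a homomorphic image of $\Z^d$. Its rank is therefore at most $d$. It cannot be smaller, because $J(d)\ge2J(d-1)$.
\end{proof}

\subsection{Computation Of The Crystal Dimension}
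The graph $\T$ can have $k!$ vertices. Its periods can nevertheless be found in a space of polynomial dimension.

\begin{defn}[Difference Spaces]
For $\bq\in\T$, let $b(\bq)$ be the $(r-1)\times k$ matrix with rows $e_{q_i}-e_{q_1}$, $2\le i\le r$, where $e_q$ is the unit vector at $q$. Let $S$ be the rational span of all the $b(\bq)$. Let $S_\sigma$ be the span of those at which $\sigma$ is allowed. Write $M_\sigma$ for the zero-one matrix of the partial map $\delta(\cdot,\sigma)$. For $w=(w_\sigma)\in\bigoplus_\sigma S_\sigma$, define
\[
\partial w=\sum_\sigma w_\sigma(M_\sigma-I)\in S,\qquad
L(w)_i=\sum_{(q,\sigma)\text{ an edge}}w_\sigma[i,q]\,\ln\pit(q,\sigma)\quad(2\le i\le r).
\]
\end{defn}

\begin{thm}[Dimension Formula]\label{thm:dim}
For every PFSA,
\begin{equation}\label{eq:dim}
d=\dim_\Rat L(\ker\partial)\ \le\ \Delta,\qquad\text{where }\Delta=\sum_\sigma\dim S_\sigma-\dim S .
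\end{equation}
Equality holds for Lebesgue-almost every choice of probabilities on the same graph. For a positive machine,
\[
\Delta=(m-1)\dim S\le(m-1)(r-1)(k-1).
\]
For a permutation machine, $\Delta=(m-1)\sum_\rho(\dim\rho)^2$. The sum is over the distinct nontrivial irreducible representations of the group generated by the letters that occur in $\mathbb{C}^Q$.
\end{thm}
\begin{proof}
For a rational function $f$ on the edges of $\T$, put $B(f)_\sigma=\sum_\bq f(\bq,\sigma)b(\bq)$. The map $B$ is onto $\bigoplus_\sigma S_\sigma$. In the coordinates $c_i-c_1$ on $V$ we have $z=L\circ B$. Extend $b$ linearly to $\Rat^\T$, and let $\dv f$ be inflow minus outflow. Then
\begin{equation}\label{eq:div}
\partial B(f)=b(\dv f).
\end{equation}
To prove \eqref{eq:dim}, it suffices to show that $\partial$ is onto $S$ and that $B$ maps the circulations onto $\ker\partial$.

Let $D_\sigma$ be the diagonal matrix whose entry at $q$ is the probability that the uniform walk chooses $\sigma$ there. The uniform walk on $Q$ has transition matrix $P_Q=\sum_\sigma D_\sigma M_\sigma$. Let $P$ be the transition matrix of the uniform walk on $\T$. For $h\in\Rat^\T$, let $f_h$ divide each $h(\bq)$ equally among the edges leaving $\bq$. By Lemma~\ref{lem:tuples}(1) and \eqref{eq:div},
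\begin{equation}\label{eq:fh}
\dv f_h=h(P-I),\qquad B(f_h)_\sigma=b(h)D_\sigma,\qquad \partial B(f_h)=b\big(h(P-I)\big)=b(h)(P_Q-I).
\end{equation}
Both walks are irreducible, so $P-I$ and $P_Q-I$ are injective on row vectors with sum zero. By \eqref{eq:fh}, $P_Q-I$ maps $S$ into $S$, and hence onto $S$. It follows that $\partial$ is onto. In the same way, $P-I$ is a bijection of the space $\mathcal K=\{h: b(h)=0,\ \sum_\bq h(\bq)=0\}$.

Circulations map into $\ker\partial$ by \eqref{eq:div}. Conversely, let $w=B(f)\in\ker\partial$. Then $\dv f\in\mathcal K$, so $\dv f=h(P-I)$ for some $h\in\mathcal K$. By \eqref{eq:fh}, $f-f_h$ is a circulation and $B(f-f_h)=w$. This proves \eqref{eq:dim}.

For generic equality, fix a nonzero $w\in\ker\partial$. For some $i$, the function $g(q,\sigma)=w_\sigma[i,q]$ is a nonzero circulation on $G$ whose entries sum to zero. Suppose that it were supported on edges that are the only exits of their states. Its support would then be a union of directed cycles of such edges. By strong connectivity $G$ would be a single cycle. Then $g$ would be constant, and hence zero.

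So $g(q,\sigma)\ne0$ at some state $q$ with at least two exits. Now $L(w)_i$ is an analytic function of the probabilities. It diverges when $\pit(q,\sigma)\to0$ while the other probabilities stay away from zero. Its zero set therefore has measure zero. There are countably many $w$, so $L$ is injective on $\ker\partial$ almost everywhere.

For a positive machine every $S_\sigma$ equals $S$. The matrices in $S$ have $r-1$ rows, each with sum zero, so $\dim S\le(r-1)(k-1)$. For a permutation machine, $b(\bq)$ lists the images of a fixed basis of the sum-zero space under a group element. Thus $S$ is isomorphic to the algebra spanned by the group acting on that space. By Wedderburn's theorem its dimension is $\sum_\rho(\dim\rho)^2$. The trivial representation does not occur, because the group is transitive.
\end{proof}

\section{Predictive Memory for PFSA-generated Processes}

We first show that a single forecast nearly determines the observer's position in the crystal. Write $\phi(\bq,c)$ for the next-symbol distribution of a marked state. Call a subset of $V$ \emph{$K$-thin} if it meets every progression $c+\Z\xi$ in at most $K$ points.

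\begin{lem}[Forecasts Nearly Determine States]\label{lem:forecast}
Let $G$ have distinct rows and rank $r\ge2$. There are a constant $K$ and a $K$-thin set $\Omega\subset V$ with the following property. For every $\bq\in\T$ and $c\in V$, the map $\phi(\bq,\cdot)$ is at most $K$-to-one on $(c+\Lambda)\setminus\Omega$.
\end{lem}
\begin{proof}
Since $\T$ is finite, it suffices to treat one tuple $\bq$. Choose a linear functional that takes distinct values $a_1,\dots,a_r$ on the rows $\pit(q_i,\cdot)$. Its value on $\phi(\bq,c)$ is the mean of the $a_i$ with weights $e^{c_i}$.

Let $\Omega$ consist of the points $c$ at which some proper nonempty set $I\subset\{1,\dots,r\}$ has the same weighted mean as its complement. At the point $c+t\xi$ this condition reads
\[
\sum_{i\in I,\ j\notin I}(a_i-a_j)\,e^{c_i+c_j}\,e^{t(\xi_i+\xi_j)}=0 .
\]
The largest exponent $\xi_i+\xi_j$ occurs only once, and its coefficient is nonzero. By Rolle's theorem, a nonzero real exponential sum with at most $r^2$ terms has fewer than $r^2$ real zeros. So $\Omega$ is $2^rr^2$-thin.

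Now let $u\in\Lambda$ with $c+u\notin\Omega$, and let $v$ be the weighted mean at $c+u$. Then $\sum_i(a_i-v)e^{c_i}e^{u_i}=0$. No proper nonempty subsum vanishes, since its index set and the complement would both have mean $v$. In particular $a_i\ne v$ for all $i$. Dividing by the negative of the first term gives an equation as in Fact~\ref{fact:unit}. Its unknown $(e^{u_i-u_1})_{i\ge2}$ ranges over a group isomorphic to $\Lambda$. The number of solutions is therefore bounded independently of $c$ and $v$.
\end{proof}

\begin{lem}[Walks On The Crystal]\label{lem:walk}
Start at $\bq\in\T$, and draw each letter from the row of the current $i$-th entry. Let $Z_j$ be the value of the first $j$ steps. Then
\[
\Ent[Z_j]=\tfrac d2\ln(1+j)+O(1).
\]
If $r\ge2$, the probability that $Z_j$ lies in any given $K$-thin set is $O(K/\sqrt{1+j})$.
\end{lem}
\begin{proof}
If $r=1$ then $V=0$, so assume that $r\ge2$. The walk is an irreducible finite Markov chain in which every edge of $\T$ has positive probability. Its edge counts have variance $O(1+j)$.

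Subtract from $Z_j$ the value of a fixed walk with the same endpoints. The result lies in $\Lambda$. Up to bounded terms, its $d$ integer coordinates are linear functions of the edge counts. An integer variable of variance $s$ has entropy at most $\frac12\ln(2\pi e(s+\frac1{12}))$~\cite{CT}. The endpoint has bounded entropy, so the upper bound follows.

For the lower bound, choose independent periods $\xi^1=\xi,\xi^2,\dots,\xi^d$, and integer circulations $f_a$ with $z(f_a)=\xi^a$. Write $|f|$ for the sum of the entries of $f$. Put $g_0=0$ and $g_a=|f^\ast|f_a-|f_a|f^\ast$, so that $|g_a|=0$. For a large integer $R$, all the circulations $Rf^\ast+g_a$ are strictly positive. They give closed walks $y_0,\dots,y_d$ at $\bq$ of a common length $\ell$, with $z(y_0)=0$ and $z(y_a)=|f^\ast|\xi^a$.

Cut the $j$ steps into blocks of length $\ell$ and a remainder. Call a block \emph{special} if it is one of $y_0,\dots,y_d$, and let $N$ count the special blocks. The chain sampled every $\ell$ steps has a strictly positive stationary law, so all its states are recurrent. The blocks that can occur therefore form an irreducible finite chain. By Chebyshev's inequality there is $\eta>0$ such that $N\ge\eta j$ except with probability $O(1/(1+j))$.

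Condition on the positions of the special blocks and on all other steps. The special blocks are then independent, with a fixed law of full support on $\{y_0,\dots,y_d\}$. The value $Z_j$ determines their multinomial count vector, whose largest atom is $O((1+N)^{-d/2})$. Hence
\[
\Ent[Z_j]\ \ge\ \tfrac d2\,\mathbb{E}\ln(1+N)-O(1)\ \ge\ \tfrac d2\ln(1+j)-O(1).
\]

For the last claim, repeat the argument with only $y_0$ and $y_1$ as special blocks. Conditionally, $Z_j$ is a constant plus a binomial multiple of $|f^\ast|\xi$. A $K$-thin set contains at most $K$ of these values, and each has probability $O((1+N)^{-1/2})$. Taking expectations completes the proof.
\end{proof}

\begin{thm}[Main Theorem]\label{thm:main}
Let $G$ be a PFSA of crystal dimension $d$, and let $X^n$ be the first $n$ symbols of its stationary process.
\begin{enumerate}
\item Both $\Ent[\wp_{X^n}]$ and $\Ent[\mu_{X^n}]$ equal $\frac d2\ln n+O(1)$.
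\item We have $d\le\gamma_P\le\gamma_C$, with equality throughout for permutation machines.
\item If $G$ has distinct rows, then also $\Ent[\phi(X^n)]=\frac d2\ln n+O(1)$ and $d\le\gamma_D$.
\item For all $k,m\ge2$, the largest possible value of each of $d,\gamma_D,\gamma_P,\gamma_C$ is
\[
(m-1)(k-1)^2 .
\]
All four attain it for almost every choice of probabilities on a permutation machine whose letters generate a $2$-transitive group.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $\tau$ be the first time at which $X^\tau$ has rank $r$. From every state, the source has positive probability of emitting a fixed string of rank $r$ within a bounded time. So $\tau$ has an exponential tail. The pair $U$, consisting of the hidden initial state and $X^\tau$, therefore has finite entropy.

Given $U$, choose a marked state $(\bq,c)$ that represents $\wp_{X^\tau}$. The hidden state at time $\tau$ is an entry $q_i$ determined by $U$. The later symbols thus drive the walk of Lemma~\ref{lem:walk}. Let $T_n$ be the tuple of this walk after $j=\max(n-\tau,0)$ steps, and put $Y=(U,T_n)$. Then $\Ent[Y]=O(1)$.

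If $\tau\le n$, then $(T_n,c+Z_j)$ represents $\wp_{X^n}$. If $\tau>n$, then $Z_j=0$ and $U$ determines $\wp_{X^n}$. In both cases $\wp_{X^n}$ and $Z_j$ determine each other, given $Y$. Hence
\[
\Ent[\wp_{X^n}]=\Ent[Z_j\mid U]+O(1)=\tfrac d2\,\mathbb{E}\ln(1+j)+O(1)=\tfrac d2\ln n+O(1).
\]
The law $\mu_{X^n}$ is a function of $\wp_{X^n}$. Given $Y$, it also determines $\wp_{X^n}$, because the mutually singular laws of Lemma~\ref{lem:tuples}(3) are linearly independent. So the two entropies differ by $O(1)$.

(2) Fix $x$ of rank $r$, and let $(\bq,c)$ represent $\wp_x$. By the proof of Theorem~\ref{thm:crystal}, there is $\eta>0$ such that, for large $n$, all the marked states
\begin{equation}\label{eq:ball}
(\bq,c+u),\qquad u\in\Lambda,\quad\|u\|\le\eta n,
\end{equation}
are reached by strings of length at most $n$. Their predictive laws are distinct by Lemma~\ref{lem:tuples}(3), so $\gamma_P\ge d$. In a permutation machine the empty string has rank $r$, so Theorem~\ref{thm:crystal} gives $\gamma_C=d$.

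(3) If $r=1$ then $d=0$, and the claims follow from (1). Let $r\ge2$, and take $K$ and $\Omega$ from Lemma~\ref{lem:forecast}. By Lemma~\ref{lem:walk} and the tail bound on $\tau$, the event $c+Z_j\in\Omega$ has probability $O(n^{-1/2})$. Outside this event, $Y$ and $\phi(X^n)$ leave at most $K$ possibilities for $\wp_{X^n}$. On the event there are at most $N_C(n)$ possibilities. By Theorem~\ref{thm:growth},
\[
\Ent[\wp_{X^n}\mid\phi(X^n),Y]\le\ln2+\ln K+O(n^{-1/2}\ln n)=O(1).
\]
The entropy claim now follows from (1). The $\Theta(n^d)$ points in \eqref{eq:ball} lie on $O(n^{d-1})$ progressions with step $\xi$, so only $O(n^{d-1})$ of them lie in $\Omega$. The others give $\Theta(n^d)$ distinct forecasts by Lemma~\ref{lem:forecast}.

(4) The upper bound follows from (2) and Theorem~\ref{thm:growth}. A $2$-transitive group acts irreducibly on the sum-zero subspace of $\mathbb{C}^Q$. So Theorem~\ref{thm:dim} gives $d=(m-1)(k-1)^2$ for almost every choice of probabilities. Almost every choice also has distinct rows, so (2) and (3) apply. Such machines exist for all $k,m\ge2$, because two permutations generate the symmetric group.
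\end{proof}

The memory requirement persists at finite relative precision.

\begin{cor}[To Theorem~\ref{thm:main}]
If the probabilities of $G$ are algebraic, there is $\kappa$ with the following property. Any function of $X^n$ from which every entry of $\wp_{X^n}$ can be recovered within a factor $1\pm n^{-\kappa}$ has entropy at least $\frac d2\ln n-O(1)$.
\end{cor}
\begin{proof}
Condition on $Y$ as above. Two distinct possible values of $\wp_{X^n}$ differ in the logarithm of the ratio of some two entries. The difference is a nonzero linear form in the numbers $\ln\pit(q,\sigma)$, with integer coefficients of size at most $2n$. By Fact~\ref{fact:baker} it is at least $(2n)^{-\kappa_0}$ in absolute value. Take $\kappa=\kappa_0+1$. For large $n$, the given function and $Y$ then determine $\wp_{X^n}$. Since $\Ent[Y]=O(1)$, the claim follows from Theorem~\ref{thm:main}(1).
\end{proof}

\section{Algorithmic Implementation}

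For rational probabilities written in binary, the following procedure computes $r$ and $d$.
\begin{enumerate}
\item Set $I=Q$. Search for distinct $p,p'\in I$ and a string $y$ allowed at $p$, such that $y$ either is not allowed at $p'$ or leads both states to the same state. If these exist, replace $I$ by $\delta(I,y)$ and repeat. Otherwise put $r=|I|$ and order $I$ as a tuple $\bq$.
\item Compute $S$ as the smallest space that contains $b(\bq)$ and is closed under right multiplication by every $M_\sigma$. Compute $S_\sigma=SD_\sigma$ and a basis of $\ker\partial$.
\item By factor refinement~\cite{BDS}, write all the numerators and denominators of the nonzero probabilities as products of powers of pairwise coprime integers greater than $1$. Express $L$ in terms of the logarithms of these integers, and return its rank on $\ker\partial$.
\end{enumerate}

\begin{thm}[Complexity Of The Dimension \& The Degree]\label{thm:complexity}
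The procedure computes $d$ in polynomial time. In contrast, when the alphabet is part of the input, computing any of $\gamma_C,\gamma_P,\gamma_D$ is PSPACE-hard, even for synchronizable machines.
\end{thm}
\begin{proof}
Each search in Step 1 is a reachability problem on pairs of states, and each success shrinks $I$. At the end, any string allowed at one state of $I$ is allowed and injective on all of $I$. Some such string ends with a string of rank $r$, so $\bq$ is terminal. Step 2 is linear algebra in dimension at most $mk^2$, and a basis of $S$ can be chosen among the matrices $b(\bq')$. Factor refinement takes polynomial time. The logarithms in Step 3 are linearly independent over $\Rat$, so the output is $d$ by Theorem~\ref{thm:dim}.

For hardness we use Kozen's theorem~\cite{Ko}. It is PSPACE-complete to decide whether given deterministic automata $A_1,\dots,A_t$ over $\{0,1\}$ accept a common word. Assume that $t\ge2$, and put $\eta=1/(t+2)$. Take the disjoint union of the $A_i$, add states $s_1,\dots,s_t,f_1,\dots,f_t$, and allow only the following edges.
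\begin{itemize}
\item For $1\le j\le t$, a letter $\alpha_j$ loops at each $s_i$. Its probability is $\eta/2$ if $i=j$, and $\eta$ otherwise.
\item A letter $\$$ leads from each $s_i$ to the initial state of $A_i$. The letters $0$ and $1$ act within each $A_i$. A letter $\#$ leads from each accepting state of $A_i$ to $f_i$. All these edges have probability $\eta$.
\item For $1\le j\le t$, a letter $\beta_j$ loops at each $f_i$. Its probability is $\eta/3$ if $i=j$, and $\eta$ otherwise.
\item Each state has a private letter, which takes the remaining probability and leads to the next state in a fixed cyclic order.
\end{itemize}
The private letters have positive probability. They make the machine strongly connected and synchronizable, with distinct rows. They also let us read $\wp_x$ from $\phi(x)$, so $N_C=N_P=N_D$.

After a private letter the posterior is a point mass. Every other admissible string is a factor of some $u\,\$\,w\,\#\,v$, where $u$ consists of letters $\alpha_j$, $w$ is binary, and $v$ consists of letters $\beta_j$. A factor that lacks $\$$ or $\#$ uses at most one of the two families of loops. Its posterior is determined by its partial map and by $t-1$ differences of letter counts. Such strings contribute $O(n^{t-1})$ states.

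For $x=u\,\$\,w\,\#\,v$, let $F$ be the set of indices $i$ such that $A_i$ accepts $w$. Then $\wp_x$ is supported on $\{f_i:i\in F\}$. Its weights are proportional to $\wp_\lambda(s_i)2^{-a_i}3^{-b_i}$, where $a_i$ and $b_i$ count the letters $\alpha_i$ and $\beta_i$. By unique factorization, each nonempty $F$ that occurs contributes $\Theta(n^{2|F|-2})$ states. The degree is therefore $2t-2$ exactly when the automata accept a common word.
\end{proof}

\subsection{Application to Two-state Sources, Counters \& Block Entropies}

Our first application is to the non-synchronizable machine in Figure 2 of~\cite{CL}. There $\sigma_0$ fixes the two states, with probabilities $0.85$ and $0.25$, and $\sigma_1$ exchanges them. The odds $o=\wp_x(q_0)/\wp_x(q_1)$ start at $5$. The letter $\sigma_0$ multiplies $o$ by $17/5$, and $\sigma_1$ replaces it by $5/o$. The odds $(17/5)^j$ are first reached at length $|j|+1$. The odds $5(17/5)^j$ are first reached at length $j$ if $j\ge0$, and at length $|j|+2$ if $j<0$. Hence
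\[
N_C(n)=4n-2\quad(n\ge2),\qquad\qquad \Ent[\wp_{X^n}]=\tfrac12\ln n+O(1).
\]

The crystal is strongly connected, so later symbols can cancel earlier evidence exactly. In this example $\sigma_0^j$ is $\epsilon$-synchronizing for large $j$, meaning that its posterior is within $\epsilon$ of a point mass. Yet the posterior of $\sigma_0^j\sigma_1\sigma_0^j$ is uniform. So extensions of $\epsilon$-synchronizing strings need not be $\epsilon$-synchronizing, contrary to Claim A in the proof of the corollary to the entropy deviation lemma of~\cite{CL}.

Our second application is to positive binary machines that count the letter $\sigma_1$ modulo a prime $k$. Theorem~\ref{thm:dim} gives $d\le k-1$, and Theorem~\ref{thm:restriction} gives $d\ge k-1$. The canonical state therefore has entropy $\frac{k-1}2\ln n+O(1)$ for \emph{every} choice of probabilities that keeps the states distinct. Suppose instead that $\sigma_0$ exchanges two adjacent states. The letters then generate the symmetric group, and the generic coefficient becomes $\frac{(k-1)^2}2$.

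Our third application is to the block entropies that define the entropy rate. The increment $\Ent[X^{n+1}]-\Ent[X^n]$ is the expectation of $-\sum_\sigma\phi(X^n)(\sigma)\ln\phi(X^n)(\sigma)$. It therefore depends only on the law of $\wp_{X^n}$. Propagating this law gives all block entropies up to length $n$ with $O(n^{\gamma_C+1})$ transitions, although there may be $m^n$ blocks.

\section{Summary \& Conclusion}
The canonical representation of every PFSA grows quasi-polynomially, and the largest possible degree is $(m-1)(k-1)^2$. The observer eventually moves on a crystal of dimension $d$, and exact prediction takes $\frac d2\ln n+O(1)$ nats of memory on average. The dimension is computable in polynomial time, and it vanishes exactly for synchronizable machines. It also bounds the rank of the machine through the sharp inequality $r\le J(d)$. The growth degree equals $d$ for permutation machines. For other machines it can be larger, and we have shown that computing it is PSPACE-hard. We have not proved a matching upper bound on that complexity.

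\end{document}
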